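# Adversarial Training Overfits Label Noise Benignly at Every Polynomial Sample Size and up to the Optimal Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs that adversarial training overfits benignly need either noiseless labels, or far fewer samples than dimensions together with perturbations that vanish relative to the inputs. We remove these restrictions. We study residual Vision Transformers (ViTs) of any depth with a GELU head, on Gaussian patch mixtures in which a small constant fraction $\beta$ of the $N$ labels is flipped. We prove that gradient-based adversarial training fits every label robustly and has robust test error exponentially small in the dimension. This holds at every polynomial sample size, and at every radius below an explicit threshold beyond which no classifier succeeds. We then describe all interpolating networks in terms of the total weight of the head. Below order $\beta N$, every interpolator has robust test error near one. Between orders $\beta N$ and $N$, robust interpolators exist and all of them generalize robustly. At order $N$, robust overfitting becomes possible. With a small weight penalty, adversarial training lands in the second phase. Standard training lands in the first whenever $N$ is a non-integer power of the dimension.

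## 1 Introduction

Vision Transformers (Dosovitskiy et al., 2021), like other image classifiers, can be fooled by small changes to their inputs. The usual defense is *adversarial training* (Madry et al., 2018), which minimizes the worst loss in a ball around each training sample. A large network trained in this way eventually assigns the observed label to the whole ball, even when that label is wrong.

*Benign overfitting* (Bartlett et al., 2020) shows that fitting wrong labels need not hurt clean accuracy. For robust accuracy the evidence conflicts. Long adversarial training raises the robust test error in practice (Rice et al., 2020), and fitting noise can provably destroy robustness (Sanyal et al., 2021; Hao & Zhang, 2024). On the other hand, adversarial training overfits benignly for linear classifiers (Chen et al., 2023) and two-layer networks (Wang et al., 2024). Zhang et al. (2026) recently took up the question for a simplified ViT.

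These positive results leave out the regime in which the conflict arises. The first two take the dimension $d$ to be at least of order $N^2$, and their perturbations are $O(N^{-1/2})$ times the norm of an input. A linear function can then memorize the noise, and the adversary is too weak to exploit it. The third has no label noise. At a constant relative radius, linear memorization is impossible (Theorem 4.6). The network has to carve out a ball of constant radius around each of $\beta N$ mislabeled samples, and a test-time adversary may move toward any of them.

We show that overfitting is still benign in this regime, and we identify when it stops being so.

1. **Gradient-based adversarial training overfits benignly** with a constant noise rate, a constant radius, any polynomial sample size and classes that need not be linearly separable (Theorem 4.2).
2. **Interpolators pass through three phases** as their weight grows, and both boundaries are determined up to constant factors (Theorem 4.4). This result holds for any width and any optimizer, and it allows all layers to learn features. It separates adversarial from standard training as far as possible: their robust errors tend to $0$ and $1$ (Corollary 4.5).
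3. **The range of radii is optimal**, including the constant, among all classifiers (Theorem 4.6).

## 2 Related Work

**Benign Overfitting.** For attention models without an adversary, see Jiang et al. (2024), Magen et al. (2024) and Sakamoto & Sato (2024). These analyses rely on nearly orthogonal samples, with $d\gg N$.

**Overfitting and Adversarial Robustness.** The closest works are Chen et al. (2023), Wang et al. (2024) and Zhang et al. (2026), which we compare with ours in Section 4. Paleka & Sanyal (2023) and Peng & Yang (2026) show that interpolating noise forces adversarial error when the sample is dense at the scale of the attack. Shi et al. (2024) construct overfitted networks that generalize robustly, without showing that training finds them. Li & Li (2023) construct networks that generalize cleanly while overfitting robustly, and our third phase follows their idea. They and Lee & Chung (2026) also study how memorization harms robustness during training.

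**Laws of Robustness.** Bubeck et al. (2021) and Bubeck & Sellke (2021) showed that smooth interpolation of noise needs many parameters. See Shmalo (2026) and von Berg et al. (2026) for recent extensions. Our first phase uses the covering and isoperimetry argument of Bubeck & Sellke, with a new entropy bound in place of the parameter count. They asked how their law relates to robust generalization, a question that More et al. (2026) approach through lower bounds. Theorem 4.4 gives matching upper and lower bounds in our setting.

**Techniques.** Cycling an online learner against an attack oracle is the CycleRobust scheme of Montasser et al. (2021). Their compression bound would give test error $O(\beta)$ here, which does not vanish. Our optimization arguments follow Novikoff (1962), Gao et al. (2019) and Ji & Telgarsky (2020). Memorization by sums of tensor powers appears in Bubeck et al. (2021). Isoperimetry is a standard source of adversarial examples (Gilmer et al., 2018; Mahloujifar et al., 2019), and we use it to exclude them. Allowing a gap between two radii is related to the tolerant learning of Ashtiani et al. (2023).

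## 3 Problem Setup

**Notations.** For $X=(x_1,\dots,x_M)\in\mathbb R^{M\times d}$ let $\|X\|=\max_m\|x_m\|_2$. Closed balls $B(X,\tau)$ and distances refer to this norm, so the adversary has budget $\tau$ on every token. Put $\mathcal X=B(0,4)$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$. Constants may depend on quantities declared fixed. They never depend on $d$, $N$, $\beta$ or the size of the network.

**Definition 3.1 (Data Generation Model).** Fix integers $M,J,r\ge1$. For each cluster $j\le J$ fix a probability $\pi_j>0$, a label $y_j\in\{\pm1\}$, signals $\mu_{j,m}\in\mathbb R^r$ of norm at most $1$, and noise levels $\sigma_{j,m}\in[0,1]$. Both labels occur. A sample is drawn as follows.

1. Draw $j$ from $\pi$.
2. Set $x_m=(x_m^\parallel,x_m^\perp)=(\mu_{j,m},\sigma_{j,m}\xi_m)$, with independent $\xi_m\sim\mathcal N(0,I_{d-r}/d)$.
3. Independently, set $\tilde y=y_j$ with probability $1-\beta$ (*clean*) and $\tilde y=-y_j$ otherwise (*flipped*).

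We write $\mathcal D_j$ for the law of $X$ given $j$. The training set consists of $N$ independent samples $(X_n,\tilde y_n)$, with clusters $j_n$ and noise vectors $\xi_{n,m}$.

The *signal–noise model* of Zhang et al. (2026) has two equally likely clusters. The first token is one of two orthogonal signals $\mu_\pm$ of norm $s$, and the other $M-1\ge1$ tokens are pure noise with $\sigma=1$. Thus $s$ is their signal-to-noise ratio. Definition 3.1 also covers XOR patterns and signals at random positions.

Define
$$\Delta^-_{jj'}=\max_m\sqrt{\|\mu_{j,m}-\mu_{j',m}\|^2+(\sigma_{j,m}-\sigma_{j',m})^2},\qquad \Delta^+_{jj'}=\max_m\sqrt{\|\mu_{j,m}-\mu_{j',m}\|^2+\sigma_{j,m}^2+\sigma_{j',m}^2}.$$
The first is the distance between the typical sets of two clusters. The second is the distance between independent samples from them. The *critical radius* is
$$\tau^*=\min\{\tau^-,\tau^+\},\qquad \tau^-=\tfrac12\min_{y_j\ne y_{j'}}\Delta^-_{jj'},\qquad \tau^+=\tfrac12\min_{j,j'}\Delta^+_{jj'},$$
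where the last minimum includes $j=j'$. Always $\tau^*\le1/\sqrt2$. In the signal–noise model $\tau^*=s/\sqrt2$.

**Vision Transformer.** The *backbone* is a map $h(\cdot;\theta):\mathbb R^{M\times d}\to\mathbb R^{M\times d}$, with $\theta$ in a closed set $\Theta\subset\mathbb R^P$ containing $0$. It is continuous, differentiable in $\theta$, and satisfies $h(X;0)=X$. Any stack of residual blocks with multi-head softmax attention, smooth MLPs and stabilized pre-normalization qualifies.

The output tokens are normalized and concatenated by the $1$-Lipschitz map
$$z(X)=\big(\nu_1x_1,\nu_1,\dots,\nu_Mx_M,\nu_M,(M+1)^{-1/2}\big)\in\mathbb S^{D-1},\qquad \nu_m=\big((M+1)(1+\|x_m\|^2)\big)^{-1/2},$$
where $D=M(d+1)+1$. The last coordinate provides biases. A *head* of width $H$ gives the prediction:
$$f(X)=g\big(z(h(X;\theta))\big),\qquad g(z)=\frac1{\sqrt H}\sum_{l=1}^Ha_l\,\phi(\langle w_l,z\rangle).$$
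Here $\phi$ is the GELU. We use only that it is entire, is not a polynomial, and satisfies $|\phi(t)|\le|t|$ and $|\phi'(t)|\le2$ on $\mathbb R$. The *weight* of the head is $V(f)=H^{-1/2}\|a\|_1$.

**Robust Loss.** The robust margin, robust training loss and robust test error are
$$\operatorname{marg}_\tau(f)=\min_n\min_{\tilde X\in B(X_n,\tau)}\tilde y_nf(\tilde X),\qquad L_S^\tau(f)=\frac1N\sum_n\max_{\tilde X\in B(X_n,\tau)}\ell(\tilde y_nf(\tilde X)),$$
$$L_{\mathcal D}^\tau(f)=\mathbb P\big(\exists\tilde X\in B(X,\tau):\ y_jf(\tilde X)\le0\big).$$
Unless stated otherwise, $\ell(u)=\log(1+e^{-u})$. The clean test error is $L^0_{\mathcal D}$. The robust error against noisy test labels is at most $\beta+L^\tau_{\mathcal D}$.

**Adversarial Training.** As in Zhang et al. (2026), the inner problem is solved exactly. Ties are broken by a fixed measurable rule. Write $\omega=(a,W)$, where $W$ has rows $w_l$.

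> **Algorithm 1.** Initialize $a=0$, independent rows $w_l^0\sim\mathcal N(0,I_D)$, and any $\theta\in\Theta$, all independently of the data. A step on a batch has two parts.
>
> 1. For each $n$ in the batch, find $\tilde X_n\in B(X_n,\tau)$ minimizing $\tilde y_nf$.
> 2. With $L$ the average loss on these inputs, simultaneously set $\omega\leftarrow\omega-\eta\nabla_\omega L$ and $\theta\leftarrow\operatorname{Proj}_\Theta(\theta-\eta'\nabla_\theta L)$.
>
> **Case 1 (single samples).** Use the hinge loss $\max(0,1-u)$ and visit the samples in cyclic order. A sample with margin at least $1$ causes no update. Stop after a pass without updates.
>
> **Case 2 (full batch).** Use the logistic loss for $T=N^4$ steps. Return the iterate with the least robust training loss.

## 4 Main Results

**Condition 4.1.** Fix $\kappa\ge1$ and $0<\tau<\tau^*$. Each result says which of the following it uses.

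1. The sample size and noise rate satisfy $N\le d^\kappa$, $\beta\le1/2$ and $\beta N\to\infty$.
2. For a fixed $\rho<\tau^*-\tau$, we have $\|h(X;\theta)-X\|\le\rho$ for all $X\in\mathcal X$ and $\theta\in\Theta$.
3. The width is $H\ge dN^3$, the step size $\eta\in(0,1/20]$ is fixed, and $\eta'\ge0$ is arbitrary.
4. The set $\Theta$ lies in the ball of radius $d^\kappa$, the map $h(X;\cdot)$ is $d^\kappa$-Lipschitz on $\Theta$ for $X\in\mathcal X$, and $P\log d=o(\beta Nd)$.

In a pre-normalized transformer, item 2 follows from operator-norm bounds on the value, output and MLP matrices. It leaves the query and key matrices free, so the attention maps may change arbitrarily. Item 4 holds for a fixed-depth ViT with $O(d^2)$ polynomially bounded parameters once $\beta N\gg d\log d$.

**Theorem 4.2 (Benign Overfitting under Adversarial Training).** Assume items 1–3, and let $f$ be the output of Algorithm 1.

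**Case 1.** There is a constant $\beta_0>0$ such that for $\beta\le\beta_0$ the following holds w.h.p.

1. Training stops after $O(\beta N)$ updates, and $\operatorname{marg}_\tau(f)\ge1$.
2. With $\gamma_N=2\sqrt{(\log N)/d}$, for every $\tau'\in[0,\tau-\gamma_N]$,
$$L^{\tau'}_{\mathcal D}(f)\le\exp\!\Big(-\frac d2(\tau-\tau'-\gamma_N)^2\Big).$$

**Case 2.** Assume item 4 as well, and fix $\tau'\in[0,\tau)$. There is a constant $\beta_0>0$ such that for $\beta\le\beta_0$, w.h.p.
$$L_S^\tau(f)\le N^{-2},\qquad \operatorname{marg}_\tau(f)\ge\log N,\qquad L_{\mathcal D}^{\tau'}(f)\le2e^{-d(\tau-\tau')^2/8}.$$

The trained network is therefore wrong on the entire $\tau$-ball around each flipped sample, and yet right on almost the same ball around nearly every test point. In Case 1 the test radius may be as large as $\tau-O(\sqrt{(\log d)/d})$, and the backbone may have any depth and size. Case 1 also covers weak signals.

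**Corollary 4.3.** Consider the signal–noise model with $s=s(d)\in(0,1]$. Fix $\varepsilon\in(0,1)$, and let $\tau,\rho$ depend on $d$ with $\tau+\rho\le(1-\varepsilon)s/\sqrt2$. Assume items 1 and 3 and the displacement bound in item 2. There are constants $C,\beta_0>0$, independent of $s$, such that the conclusions of Case 1 hold whenever $Ns^2\ge C$ and $\beta\le\beta_0$, with $O(s^{-2}+\beta N)$ updates.

In Theorem 4.2 the hidden weights of the head stay near their initialization. The next result has no such restriction and does not use item 2. Let $\mathcal F_V$ be the set of networks of all widths with $\theta\in\Theta$, all $\|w_l\|\le1$, and weight at most $V$.

**Theorem 4.4 (Three Phases).** Assume items 1 and 4, and fix $0<\tau'<\tau$. There are constants $c,C>0$ such that the following holds w.h.p.

1. **Every interpolator is fragile.** Every $f\in\mathcal F_{c\beta N}$ with $\operatorname{marg}_0(f)\ge1$ has $L_{\mathcal D}^{\tau'}(f)\ge1-e^{-d\tau'^2/8}$.
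2. **Every robust interpolator is benign.** Some $f\in\mathcal F_{C\beta N}$ has $\operatorname{marg}_\tau(f)\ge1$. Every $f\in\mathcal F_{cN}$ with $\operatorname{marg}_\tau(f)\ge1$ has $L_{\mathcal D}^{\tau'}(f)\le2e^{-d(\tau-\tau')^2/8}$.
3. **Robust overfitting is possible.** Some $f\in\mathcal F_{CN}$ has $\operatorname{marg}_\tau(f)\ge1$, clean error $L^0_{\mathcal D}(f)=o(1)$, and robust error $L_{\mathcal D}^{\tau'}(f)=1-o(1)$.

**The role of the weight.** A robust interpolator in $\mathcal F_{c\beta N}$ would satisfy the incompatible conclusions of parts 1 and 2. So the least weight needed for robust interpolation is $\Theta(\beta N)$. Parts 2 and 3 show that robust generalization is guaranteed up to weight $\Theta(N)$ and no further. Neither scale contains a logarithm or a factor of $d$. The usual margin bounds are of order $V/\sqrt N$ (Bartlett & Mendelson, 2002), so for constant $\beta$ they are vacuous throughout the benign phase.

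**Corollary 4.5 (Adversarial versus Standard Training).** In the setting of Theorem 4.4, let $\beta>0$ be a sufficiently small constant and let $0<\lambda\le N^{-4}$. For $t\in\{0,\tau\}$, let $f_t$ minimize $L_S^t(f)+\lambda V(f)$ over $\bigcup_V\mathcal F_V$ to within a factor $2$. Then w.h.p. $\operatorname{marg}_\tau(f_\tau)>0$ and
$$L_{\mathcal D}^{\tau'}(f_\tau)\le2e^{-d(\tau-\tau')^2/8}.$$
If $d^{k-1+\alpha}\le N\le d^{k-\alpha}$ for a fixed integer $k\ge1$ and a fixed $\alpha>0$, then w.h.p. also $\operatorname{marg}_0(f_0)>0$ and
$$L_{\mathcal D}^{\tau'}(f_0)\ge1-e^{-d\tau'^2/8}.$$

Both objectives fit every label. The one that forces the network to be wrong on whole balls is the one that generalizes robustly.

Finally, no classifier can go beyond $\tau^*$, and linear classifiers cannot reach any constant radius.

**Theorem 4.6.** Assume item 1.

1. For every fixed $t>\tau^*$, either w.h.p. no function has $\operatorname{marg}_t>0$, or every classifier has $L^t_{\mathcal D}\ge\min_j\pi_j-o(1)$.
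2. W.h.p., an affine function of $X$ has $\operatorname{marg}_t>0$ only if $t=O((\beta N)^{-1/2})$.

**Comparison with prior work.** Chen et al. (2023) and Wang et al. (2024) allow a small constant noise rate, as we do. They treat two clusters with $N\lesssim\sqrt d$ and a vanishing relative radius. Theorem 4.2 allows any finite mixture, any polynomial $N$ and every radius below $\tau^*$. Theorem 4.6 shows that linear memorization cannot give this.

Zhang et al. (2026) state a guarantee for one attention layer with a fixed linear readout, under $N\cdot\mathrm{SNR}^2=\Omega(1)$ and noiseless labels. Our architecture differs in having residual connections and a trained head. For it, Corollary 4.3 obtains the same signal condition with label noise. They also prove impossibility for radii at least $s$, whereas the exact threshold in their data model is $s/\sqrt2$ for $s\le1$.

## 5 Proof Sketch

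### 5.1 Robust Memorization at Constant Cost per Label

We regard functions of $z$ as functions of $X$ through $z(X)$. For a polynomial $F$, let $\|F\|_q$ be the least Frobenius norm of an order-$q$ tensor $\mathsf T$ with $F(z)=\langle\mathsf T,z^{\otimes q}\rangle$ on the range of $z(\cdot)$.

**Lemma 5.1.** Assume item 1 and fix $\bar\tau<\tau^*$. W.h.p. there is a polynomial $F$ with $\tilde y_nF\ge7/4$ on $B(X_n,\bar\tau)$ for all $n$, and with $\|F\|_q^2=O(\beta N)$ for each sufficiently large fixed $q$. There is also a head with all $\|w_l\|\le1$ and weight $O(\beta N)$ that is within $1/2$ of $F$ on $\mathcal X$.

We start from a robust classifier for the clusters and add one bump for each flipped sample. The difficulty is to keep the sum of the bumps small against an adversary who can correlate with many of them at once. Each bump contains a high power of a linear form, and these powers have a bounded sum over the whole sphere.

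### 5.2 One Sample Certifies a Cluster

For a nonempty closed set $A$, write $\overline{\operatorname{dist}}_j(A)=\mathbb E_{X\sim\mathcal D_j}\operatorname{dist}(X,A)$.

**Lemma 5.2.** For independent $X_1,\dots,X_n\sim\mathcal D_j$, any $t\ge0$ and either sign,
$$\mathbb P\Big(\pm\Big(\frac1n\sum_i\operatorname{dist}(X_i,A)-\overline{\operatorname{dist}}_j(A)\Big)\ge t\Big)\le e^{-ndt^2/2}.$$

By Lemma 5.1 and a perceptron argument, Case 1 makes $O(\beta N)$ updates. So each cluster has a clean sample that never causes an update. The output equals the network trained without that sample, and its error set is at distance at least $\tau$ from the sample. By Lemma 5.2, almost every point of the cluster is nearly as far from the error set.

### 5.3 Generalization Guarantee

Lemma 5.2 permits a union bound over $e^{cNd}$ error sets. To cover networks of weight $\Theta(\beta N)$, we therefore need an entropy bound that is linear in the weight and has no logarithm. Let $\Phi(z)=H^{-1/2}\phi(W^0z)$.

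**Lemma 5.3.** In the supremum norm on $\mathbb S^{D-1}$, the following classes have $\epsilon$-covers by continuous functions of the stated sizes.

- (a) Heads of any width with all $\|w_l\|\le1$ and weight at most $V$: size $\exp(CdV/\epsilon)$.
- (b) Functions $\langle a,\Phi(\cdot)\rangle$ with $\|a\|_2\le R$, provided $\|W^0\|_{\rm op}\le3\sqrt H$: size $\exp(CdR^2/\epsilon^2)$.

Sampling neurons would give a bound quadratic in $V$. We instead factor the activation through a Euclidean space, and apply Sudakov's inequality on one side and its dual on the other.

## 6 Conclusion

Adversarial training can memorize a constant fraction of wrong labels on balls of any feasible radius and still generalize robustly, at every polynomial sample size. The benign range of weights starts at the cost of memorizing the flipped samples and ends at the cost of memorizing all of them.

Several questions remain. Our constant $\beta_0$ depends on the mixture, the radii and $\kappa$, and we do not determine the largest admissible noise rate. Theorem 4.2 assumes exact attacks and bounded residual branches. Theorem 4.4 needs neither, but it supplies no efficient optimizer. Our constructions memorize in the head, so they do not settle the case of attention-only networks.

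## A Concentration Inequalities

Throughout the appendix $d$ is large, $\epsilon_d=d^{-1/3}$ and $\pi_{\min}=\min_j\pi_j$.

**Proof of Lemma 5.2.** The average distance is an $(nd)^{-1/2}$-Lipschitz function of the standard Gaussian vector formed by all the $\sqrt d\,\xi_{i,m}$. An $L$-Lipschitz function of such a vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 5.6). Apply this to the average and to its negative. ∎

**Lemma A.1.** Under item 1, the following event $\mathcal E$ holds w.h.p.

1. Cluster $j$ has at least $\pi_jN/4$ clean samples and at least $\pi_j\beta N/2$ flipped ones. At most $2\beta N$ samples are flipped.
2. For all $m$ and $n\ne n'$, we have $|\|\xi_{n,m}\|^2-1|\le\epsilon_d$ and $|\langle\xi_{n,m},\xi_{n',m}\rangle|\le\epsilon_d$.

On $\mathcal E$ we have $\|X_n\|\le2$ and $\|X_n-X_{n'}\|=\Delta^+_{j_nj_{n'}}+o(1)$, uniformly in $n\neq n'$. For each training set in $\mathcal E$, part 2 and these consequences remain true with probability $1-o(1)$ when a fresh sample is added.

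*Proof.* Part 1 is Chebyshev's inequality, since $\beta N\to\infty$. Part 2 consists of $O(d^{2\kappa})$ events, each failing with probability $e^{-\Omega(d^{1/3})}$. The same estimate applies to a fresh sample. The consequences follow by expanding the squared norms. ∎

## B Basic Calculation

We work on $\mathcal E$. In this section every head has all $\|w_l\|\le1$. Linear combinations of heads are heads, and the weight is subadditive.

Let $e_0$ be $\sqrt{M+1}$ times the last basis vector of $\mathbb R^D$, so that $\langle e_0,z(X)\rangle=1$. Inserting factors $\langle e_0,z\rangle$ makes a polynomial homogeneous of any larger degree.

### B.1 Products of linear forms

**Lemma B.1.** Fix integers $q,K\ge1$ and $R\ge1$. Let $\Pi(z)=\prod_{i\le q}\langle v_i,z\rangle$ with $\|v_i\|\le R$, and let $0<\delta\le1/(2KqR)$. There is a head $g$ of weight $O(\delta^{-q})$ with $|g-\Pi|\le C\delta^K|\Pi|$ on the range of $z(\cdot)$.

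*Proof.* The function $\phi^{(q)}$ is entire and not identically zero. So we can fix $b$ with $|b|\,\|e_0\|\le1/2$ and $\phi^{(q)}(b)\ne0$. Put $t_i=\langle v_i,z\rangle$. Applying the fundamental theorem of calculus $q$ times gives
$$g_\delta:=\sum_{I\subset[q]}\frac{(-1)^{q-|I|}\,\phi(b+\delta\sum_{i\in I}t_i)}{\delta^q\phi^{(q)}(b)}=\Pi(z)\,\psi(\delta),\qquad \psi(\delta)=\int_{[0,1]^q}\frac{\phi^{(q)}(b+\delta\sum_iu_it_i)}{\phi^{(q)}(b)}\,du.$$
Here $\psi(0)=1$, and $\psi^{(K)}$ is bounded on $[0,1]$ uniformly in $z$. Hence the $K$-th finite difference $\sum_{i=0}^K(-1)^i\binom Ki\psi(i\delta)$ is $O(\delta^K)$.

Take $g=\sum_{i=1}^K(-1)^{i+1}\binom Kig_{i\delta}$. Its hidden weights $be_0+i\delta\sum_{i'\in I}v_{i'}$ have norm at most $1$. ∎

### B.2 Classifiers for the clusters

Let $u_{n,m}\in\mathbb R^D$ contain $\xi_{n,m}$ in the coordinates of $\nu_mx_m^\perp$ and zeros elsewhere. Define two lists of linear forms in $z$:
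$$\zeta=(\nu_mx_m^\parallel,\ \nu_m)_{m\le M},\qquad \zeta_n=\big(\zeta,\ (\langle u_{n,m},z\rangle)_{m\le M}\big).$$
On $\mathcal X$ they take values in compact boxes that do not depend on $d$. In these boxes each $\nu_m$ lies in $[(17(M+1))^{-1/2},(M+1)^{-1/2}]$, and every other coordinate lies in $[-2,2]$. The quantities
$$x_m^\parallel,\qquad \|x_m\|^2=\frac1{(M+1)\nu_m^2}-1,\qquad \|x_m^\perp\|=\big(\|x_m\|^2-\|x_m^\parallel\|^2\big)_+^{1/2}$$
are fixed continuous functions of $\zeta$ on its box. Likewise $\langle\xi_{n,m},x_m^\perp\rangle=\langle u_{n,m},z\rangle/\nu_m$ is a fixed continuous function of $\zeta_n$. So the Weierstrass theorem approximates any fixed continuous function of these quantities by a polynomial whose degree and coefficients do not depend on $d$ or $n$.

**Lemma B.2.** Fix $\bar\tau,\tau'\in(0,\tau^*)$. There are fixed polynomials $G,G'$ in $\zeta$ with the following properties.

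1. For every $n$, $y_{j_n}G\ge2$ on $B(X_n,\bar\tau)$.
2. With probability $1-o(1)$, a point $X\sim\mathcal D_j$ has $y_jG'(X)\ge2$, while $y_jG'(\tilde X)\le-2$ for some $\tilde X\in B(X,\tau')$.

*Proof.* The map $p(X)=(x_m^\parallel,\|x_m^\perp\|)_{m\le M}$ is $1$-Lipschitz. Put $p_j=(\mu_{j,m},\sigma_{j,m})_m$. Then $\|p_j-p_{j'}\|=\Delta^-_{jj'}$ and $p(X_n)=p_{j_n}+o(1)$.

Choose $\tau_1\in(\bar\tau,\tau^*)$. The closed $\tau_1$-balls around centers $p_j$ with opposite labels are disjoint. So some continuous function of $p$ equals $3y_j$ on the ball around $p_j$, for every $j$. Let $G$ approximate it to within $1$.

Next choose a shift $v$ of $x_1^\parallel$ with $\|v\|\le\tau'$ and $p_j+v\ne p_{j'}$ for all $j,j'$. Some continuous function equals $3y_j$ near $p_j$ and $-3y_j$ near $p_j+v$. Let $G'$ approximate it to within $1$, and take $\tilde X=X+v$. ∎

### B.3 Bumps

**Lemma B.3.** Fix $\bar\tau<\tau^+$ and $\Gamma\ge1$. There are polynomials $b_1,\dots,b_N$ in $z$ with the following properties.

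1. $b_n\ge\Gamma$ on $B(X_n,\bar\tau)$.
2. $\sum_{n\ne n'}|b_n|\le1/4$ on $B(X_{n'},\bar\tau)$ for every $n'$. With probability $1-o(1)$ over a fresh $X$, also $\sum_n|b_n|\le1/4$ on $B(X,\bar\tau)$.
3. For each sufficiently large fixed $q$, every $I\subset[N]$ and all signs, $\|\sum_{n\in I}\pm b_n\|_q^2=O(|I|)$.
4. There are heads $b_n'$ of weight $O(1)$ with $\sum_n|b_n'-b_n|\le1/4$ on $\mathcal X$.

*Proof.* **A summable factor.** For each $n$ let $m$ maximize $\sigma_{j_n,m}$. Since $\Delta^+_{j_nj_n}\ge2\tau^+$, we have $\sigma_{j_n,m}\ge\sqrt2\tau^+$. Put $u_n=u_{n,m}$ and $t_n=\langle u_n,z\rangle$. On $B(X_n,\bar\tau)$,
$$t_n\ge\nu_m\big(\sigma_{j_n,m}\|\xi_{n,m}\|^2-\bar\tau\|\xi_{n,m}\|\big)\ge c_0$$
for a constant $c_0>0$.

Let $n_0=\lfloor d^{1/3}\rfloor$. By Gershgorin's theorem, the Gram matrix of at most $n_0$ of the $u_n$ has norm at most $1+n_0\epsilon_d\le2$. So for every unit $z$ the $n_0$ largest values $t_n^2$ sum to at most $2$, and all other values are at most $2/n_0$. Fix an even $k>6\kappa$. Then, on the whole sphere,
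$$\sum_nt_n^k\le2^{k/2}\big(1+Nn_0^{-k/2}\big)\le C_0:=2^{k/2+1}.\tag{1}$$

**A localizing factor.** Define a fixed continuous function of $\zeta_n$ by
$$Q_j=\max_m\Big(\|x_m\|^2-2\langle\mu_{j,m},x_m^\parallel\rangle-2\sigma_{j,m}\langle\xi_{n,m},x_m^\perp\rangle+\|\mu_{j,m}\|^2+\sigma_{j,m}^2\Big).$$
For $j=j_n$ it is within $\epsilon_d$ of $\|X-X_n\|^2$. Choose $\bar\tau<\tau_1<\tau_2<\tau^+$. By the Weierstrass theorem there is a fixed polynomial $\psi_j$ such that, on the box,
$$\psi_j\ge\Gamma c_0^{-k}\ \text{ where }Q_j\le\tau_1^2,\qquad |\psi_j|\le\frac1{4C_0}\ \text{ where }Q_j\ge\tau_2^2.$$
Set $b_n=t_n^k\,\psi_{j_n}(\zeta_n)$.

**Verification.** Property 1 is immediate.

Every point of the $\bar\tau$-ball around another sample is at distance at least $2\tau^+-\bar\tau-o(1)\ge\tau^+$ from $X_n$. There $|b_n|\le t_n^k/(4C_0)$, so (1) gives property 2. The same argument applies to a fresh sample, by Lemma A.1.

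After homogenizing, $b_n=\langle u_n^{\otimes k}\otimes\mathsf S_n,z^{\otimes q}\rangle$ with $\|\mathsf S_n\|_F=O(1)$. For $n\neq n'$ these tensors have inner product
$$\langle u_n,u_{n'}\rangle^k\langle\mathsf S_n,\mathsf S_{n'}\rangle=O(\epsilon_d^k)=O(1/N).$$
This gives property 3.

Finally, $b_n$ is a sum of $O(1)$ products of bounded linear forms, each of absolute value $O(t_n^k)$. Lemma B.1 with $K=1$ and a small constant $\delta$ gives a head of weight $O(1)$ with $|b_n'-b_n|\le t_n^k/(4C_0)$. Property 4 follows from (1). ∎

**Proof of Lemma 5.1.** Take $G$ from Lemma B.2. Let $\Gamma$ be a constant such that $|G|\le\Gamma-2$ on all the training balls, and set
$$F=G+\sum_{n\text{ flipped}}\tilde y_nb_n.$$
On the ball of a clean sample, $\tilde y_nF\ge2-1/4$. On the ball of a flipped sample, $\tilde y_nF\ge\Gamma-|G|-1/4\ge7/4$. The norm bound follows from property 3, since $\|G\|_q=O(1)$ and $\beta N\to\infty$.

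To obtain the head, replace each $b_n$ by $b_n'$. Replace $G$ by a head of weight $O(1)$ within $1/4$ of it, using Lemma B.1. ∎

## C Covering Numbers and Robust Test Error

For a bounded set $\mathcal K$ in a Euclidean space, let $\operatorname{w}(\mathcal K)=\mathbb E\sup_{v\in\mathcal K}|\langle Z,v\rangle|$, with $Z$ standard Gaussian. We use three classical facts (Ledoux & Talagrand, 1991, Section 3.3). Their constants are absolute.

- **Sudakov.** $\mathcal K$ is covered by $\exp(C\operatorname{w}(\mathcal K)^2/t^2)$ Euclidean balls of radius $t$.
- **Dual Sudakov.** A Euclidean ball of radius $t$ is covered by $\exp(Ct^2\operatorname{w}(\mathcal K)^2/\epsilon^2)$ balls of radius $\epsilon$ in the seminorm $\sup_{v\in\mathcal K}|\langle\cdot,v\rangle|$.
- **Gaussian comparison.** If $\mathcal K$ is the image of a subset of the unit ball of $\mathbb R^D$ under an $L$-Lipschitz map bounded by $L$, then $\operatorname{w}(\mathcal K)\le CL\sqrt D$.

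**Proof of Lemma 5.3.** (a) Write $\phi(t)=\sum_i\phi_it^i$, and choose $I$ with $V\sum_{i>I}|\phi_i|\le\epsilon/2$. On the unit ball define
$$\Psi(z)=\big(|\phi_i|^{1/2}z^{\otimes i}\big)_{i\le I},\qquad\Psi'(w)=\big(\operatorname{sgn}(\phi_i)|\phi_i|^{1/2}w^{\otimes i}\big)_{i\le I}.$$
Their squared norms are at most $\sum_i|\phi_i|$, and their squared Lipschitz constants are at most $\sum_ii^2|\phi_i|$. Both sums are finite because $\phi$ is entire, and neither depends on $I$.

Each head in the class is within $\epsilon/2$ of $\langle v,\Psi(\cdot)\rangle$ for some $v$ in
$$\mathcal K=V\operatorname{conv}\{\pm\Psi'(w):\|w\|\le1\}.$$
By comparison, $\operatorname{w}(\mathcal K)\le CV\sqrt D$ and $\operatorname{w}(\Psi(\mathbb S^{D-1}))\le C\sqrt D$. Cover $\mathcal K$ by Euclidean balls of radius $t$. Then cover each of these balls at scale $\epsilon/2$ in the seminorm $\sup_z|\langle\cdot,\Psi(z)\rangle|$. The logarithm of the total size is at most
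$$CD\Big(\frac{V^2}{t^2}+\frac{t^2}{\epsilon^2}\Big).$$
Choose $t^2=V\epsilon$.

(b) The map $\Phi$ is bounded by $3$ and $6$-Lipschitz. Apply comparison and dual Sudakov. ∎

**Lemma C.1.** Assume items 1 and 4. Fix $\gamma\in(0,\tau]$ and put $c_\gamma=\pi_{\min}\gamma^2/64$. Let $\mathcal G$ be a class of $O(N)$-Lipschitz functions on the sphere, independent of the data. Suppose it has a $1/8$-cover by $e^{Ed}$ continuous functions. Consider all $f=g\circ z\circ h(\cdot;\theta)$ with $g\in\mathcal G$ and $\theta\in\Theta$.

- (a) If $E\le c_\gamma N$, then w.h.p. every such $f$ with $\operatorname{marg}_\tau(f)\ge1$ satisfies
$$\mathbb P\big(\exists\tilde X\in B(X,\tau-\gamma):\ y_jf(\tilde X)\le1/4\big)\le2e^{-d\gamma^2/8}.$$
- (b) If $E\le c_\gamma\beta N$, then w.h.p. every such $f$ with $\operatorname{marg}_0(f)\ge1$ satisfies $L^\gamma_{\mathcal D}(f)\ge1-e^{-d\gamma^2/8}$.

*Proof.* The set $\Theta$ has a net of mesh $d^{-2\kappa-1}$ and logarithmic size $O(P\log d)=o(\beta Nd)$. Rounding $\theta$ to this net changes $f$ by $o(1)$ on $\mathcal X$. So our functions have a $1/4$-cover $\mathcal C$ on $\mathcal X$ by continuous functions, with $\log|\mathcal C|\le Ed+o(\beta Nd)$.

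Condition on the clusters and flips, and assume they satisfy part 1 of Lemma A.1. The $X_n$ are then independent with laws $\mathcal D_{j_n}$.

(a) Consider the nonempty sets $A=\{X\in\mathcal X:y_j\hat f(X)\le1/2\}$, for $\hat f\in\mathcal C$ and $j\le J$. By Lemma 5.2, outside an event of probability
$$J|\mathcal C|\,e^{-\pi_{\min}Nd\gamma^2/32}=o(1),$$
the average distance from the clean samples of cluster $j$ to $A$ is at most $\overline{\operatorname{dist}}_j(A)+\gamma/2$ for all these sets.

Let $\operatorname{marg}_\tau(f)\ge1$, and let $\hat f$ approximate $f$. Then $y_j\hat f\ge3/4$ on the $\tau$-ball of each clean sample of cluster $j$. So $A$ is empty, or $\overline{\operatorname{dist}}_j(A)\ge\tau-\gamma/2$. In either case a fresh $X\sim\mathcal D_j$ lies within $\tau-\gamma$ of $A$ with probability at most $e^{-d\gamma^2/8}$, by Lemma 5.2.

If $\|X\|\le3$, then every $\tilde X\in B(X,\tau-\gamma)$ with $y_jf(\tilde X)\le1/4$ belongs to $A$. Also $\mathbb P(\|X\|>3)\le Me^{-d/2}\le e^{-d\gamma^2/8}$. Adding the two probabilities and averaging over $j$ proves (a).

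(b) Use the sets $A=\{X\in\mathcal X:y_j\hat f(X)\le-1/2\}$, the flipped samples, and the opposite tail in Lemma 5.2. The exceptional probability is at most $J|\mathcal C|e^{-\pi_{\min}\beta Nd\gamma^2/16}=o(1)$.

If $\operatorname{marg}_0(f)\ge1$, all flipped samples of cluster $j$ lie in $A$. Hence $\overline{\operatorname{dist}}_j(A)\le\gamma/2$. A fresh point is then within $\gamma$ of the compact set $A$ with probability at least $1-e^{-d\gamma^2/8}$. On $A$ we have $y_jf\le-1/4$. ∎

## D Benign Overfitting in Case 1

### D.1 The head near initialization

For $Z\sim\mathcal N(0,1)$ let $c_q=\mathbb E[\phi(Z)\mathrm{He}_q(Z)]$. Infinitely many $c_q$ are nonzero, because $\phi$ is not a polynomial. Fix such a $q$, large enough for Lemma 5.1.

**Lemma D.1.** Let $F$ be independent of $W^0$, with $\|F\|_q^2=O(N)$. W.h.p. $\|W^0\|_{\rm op}\le3\sqrt H$, and some $a^*$ satisfies
$$\|a^*\|_2\le C\|F\|_q,\qquad\sup_X|\langle a^*,\Phi(z(X))\rangle-F(X)|\le1/2.$$

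*Proof.* The operator-norm bound is the standard one for a Gaussian matrix with $H\ge D$.

Let $\mathsf T$ attain $\|F\|_q$, and put $\hat a(w)=c_q^{-1}\langle\mathsf T,\mathrm{He}_q(w)\rangle$, where $\mathrm{He}_q(w)$ is the Hermite tensor. Hermite orthogonality and hypercontractivity (Janson, 1997, Chapters 3 and 5) give, for unit $z$,
$$\mathbb E[\hat a(w)\phi(\langle w,z\rangle)]=\langle\mathsf T,z^{\otimes q}\rangle,\qquad\mathbb E\hat a^2\le q!\,c_q^{-2}\|F\|_q^2,\qquad\mathbb E\hat a^4\le9^q(\mathbb E\hat a^2)^2.$$
Set $a^*_l=\hat a(w^0_l)/\sqrt H$. By Chebyshev's inequality, $\|a^*\|^2\le2\mathbb E\hat a^2$ w.h.p.

Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) bound the expected uniform error by
$$8\,\mathbb E\Big\|\frac1H\sum_l\epsilon_l\,\hat a(w^0_l)w^0_l\Big\|\le\frac8{\sqrt H}\big(\mathbb E[\hat a(w)^2\|w\|^2]\big)^{1/2}=O\big(\|F\|_q\sqrt{D/H}\big)=o(1),$$
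where the $\epsilon_l$ are independent signs. Apply Markov's inequality. ∎

Apply this to the polynomial of Lemma 5.1 with $\bar\tau=\tau+\rho$. By item 2, the backbone maps $B(X_n,\tau)$ into $B(X_n,\bar\tau)$. So w.h.p. we have $\|a^*\|^2=O(\beta N)$ and
$$\tilde y_n\big\langle a^*,\Phi(z(h(\tilde X;\theta)))\big\rangle\ge1\qquad\text{for all }n,\ \tilde X\in B(X_n,\tau),\ \theta\in\Theta.\tag{2}$$
Because (2) holds for every $\theta$, the updates of the backbone need no further analysis.

**Lemma D.2.** Suppose $\|W^0\|_{\rm op}\le3\sqrt H$ and $R^2=o(\sqrt H)$. Let $\bar\omega=(\bar a,W^0)$ and $\omega=(a,W)$ satisfy $\|\bar a\|\le R$ and $\|\omega-\bar\omega\|\le R$ in Euclidean norm. Then, uniformly over unit $z$,
$$\|\nabla_\omega g_\omega\|^2\le20,\qquad g_\omega=\langle a,\Phi\rangle+o(1),\qquad g_\omega+\langle\nabla_\omega g_\omega,\bar\omega-\omega\rangle=\langle\bar a,\Phi\rangle+o(1).$$

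*Proof.* We have $\|a\|\le2R$ and $\|W-W^0\|_F\le R$. Hence
$$\|\nabla_ag\|\le\frac{\|W\|_{\rm op}}{\sqrt H}\le4,\qquad\|\nabla_Wg\|\le\frac{4R}{\sqrt H}\le2,\qquad\big\|H^{-1/2}\phi(Wz)-\Phi(z)\big\|\le\frac{2R}{\sqrt H}.$$
The first two claims follow. Since $g$ is linear in $a$, the left side of the third equals $H^{-1/2}\langle\bar a,\phi(Wz)\rangle+\langle\nabla_Wg,W^0-W\rangle$. This is within $6R^2/\sqrt H$ of $\langle\bar a,\Phi\rangle$. ∎

### D.2 Number of updates

Take $\bar\omega=(3a^*,W^0)$ and $R=3\|a^*\|$, which is the initial distance to $\bar\omega$. Suppose $\|\omega-\bar\omega\|\le R$ and sample $n$ causes an update, so that $\tilde y_ng_\omega<1$ at its adversarial feature vector. By (2) and Lemma D.2,
$$\langle\tilde y_n\nabla_\omega g_\omega,\bar\omega-\omega\rangle\ge3-1-o(1)\ge1.$$
The new iterate $\omega^+=\omega+\eta\tilde y_n\nabla_\omega g_\omega$ therefore satisfies
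$$\|\omega^+-\bar\omega\|^2\le\|\omega-\bar\omega\|^2-2\eta+20\eta^2\le\|\omega-\bar\omega\|^2-\eta.$$
By induction there are at most $R^2/\eta=O(\beta N)$ updates. So the algorithm stops, and then $\operatorname{marg}_\tau(f)\ge1$.

For small $\beta_0$ there are fewer than $\pi_{\min}N/4$ updates. By Lemma A.1, each cluster then contains a clean sample that never causes an update.

### D.3 Test error

Let $f^{(-n)}$ be the output when sample $n$ is deleted, with the same initialization and order. Set it to $0$ if that run does not stop. Let
$$A_n=\{X:y_{j_n}f^{(-n)}(X)\le0\}.$$
Given the clusters and flips, this closed set is independent of $X_n$. By Lemma 5.2 and a union bound, with probability at least $1-Ne^{-d\gamma_N^2/2}=1-1/N$,
$$\operatorname{dist}(X_n,A_n)\le\overline{\operatorname{dist}}_{j_n}(A_n)+\gamma_N\qquad\text{for every }n\text{ with }A_n\ne\emptyset.\tag{3}$$

Fix a cluster $j$ and a clean sample $n$ in it that never causes an update. Deleting this sample changes none of the updates. So $f^{(-n)}=f$ and $A_n=\{y_jf\le0\}$.

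If this set is empty, $f$ makes no error on the cluster. Otherwise $\operatorname{dist}(X_n,A_n)\ge\tau$, and (3) gives $\overline{\operatorname{dist}}_j(A_n)\ge\tau-\gamma_N$. Lemma 5.2, applied to a fresh point, now gives
$$\mathbb P_{X\sim\mathcal D_j}\big(\operatorname{dist}(X,A_n)\le\tau'\big)\le e^{-d(\tau-\tau'-\gamma_N)^2/2}.$$
Averaging over $j$ proves Case 1 of Theorem 4.2. ∎

### D.4 Proof of Corollary 4.3

Only the polynomial $F$ needs to change. On the $(\tau+\rho)$-ball of a sample with true label $y$,
$$\varepsilon s^2\le y\langle\mu_+-\mu_-,x_1^\parallel\rangle\le2s^2.$$
So, for a constant $C_1$ depending only on $\varepsilon$ and $M$, the linear form
$$G=C_1s^{-2}\langle\mu_+-\mu_-,\nu_1x_1^\parallel\rangle$$
satisfies $2\le yG\le2C_1$ on these balls. Its norm is $\|G\|_q=O(1/s)$.

Carry out the proof of Lemma B.3 using only the second token, both in $u_n$ and in $Q_j$, with radius $(1-\varepsilon)/\sqrt2$. The second tokens of distinct samples are at distance $\sqrt2+o(1)$. So the proof applies with $\tau^+=1/\sqrt2$, and its constants do not depend on $s$.

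The polynomial $F=G+\sum_{n\text{ flipped}}\tilde y_nb_n$ then has margin $7/4$ on the training balls, and $\|F\|_q^2=O(s^{-2}+\beta N)$. Sections D.1–D.3 apply once $(s^{-2}+\beta N)/N$ is below a small constant. ∎

## E Benign Overfitting in Case 2

### E.1 Convergence

Put $\Lambda=1+\log T$, $\bar\omega=(\Lambda a^*,W^0)$ and $R=2\Lambda\|a^*\|$. Then $R^2=O(N\log^2N)=o(\sqrt H)$. Also $\|a^*\|\ge1/3$, by (2) and $\|\Phi\|\le3$.

Let $L_t$ be the robust training loss at step $t$, and suppose $\|\omega_t-\bar\omega\|\le R$. At the $n$-th adversarial feature vector put
$$u_n=\tilde y_ng_{\omega_t},\qquad v_n=\tilde y_n\big(g_{\omega_t}+\langle\nabla_\omega g_{\omega_t},\bar\omega-\omega_t\rangle\big).$$
By (2) and Lemma D.2, $v_n\ge\Lambda-1$, so $\ell(v_n)\le1/T$. Convexity of $\ell$ gives
$$\langle\nabla_\omega L,\omega_t-\bar\omega\rangle=\frac1N\sum_n\ell'(u_n)(u_n-v_n)\ge L_t-\frac1T.$$
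Since $|\ell'|\le\min(1,\ell)$, we also have $\|\nabla_\omega L\|^2\le20L_t$. Therefore
$$\|\omega_{t+1}-\bar\omega\|^2\le\|\omega_t-\bar\omega\|^2-\eta L_t+2\eta/T.$$
By induction, $\|\omega_t-\bar\omega\|^2\le R^2/4+2\eta\le R^2$ for all $t\le T$. Summing over $t$ gives
$$\min_{t<T}L_t\le\frac{R^2}{\eta T}\le\frac1{2N^2}.$$
Each sample thus has robust loss at most $1/(2N)$ at the output. Hence $e^{-\operatorname{marg}_\tau(f)}\le e^{1/(2N)}-1\le1/N$.

### E.2 Test error

With the output parameters $(a,\theta)$, define
$$f^\circ(X)=\frac2{\log N}\big\langle a,\Phi(z(h(X;\theta)))\big\rangle.$$
By Lemma D.2, $f^\circ=2f/\log N+o(1)$ uniformly, so $\operatorname{marg}_\tau(f^\circ)\ge1$. We have $\|a\|\le3\Lambda\|a^*\|$ and $\Lambda\le5\log N$. So the coefficient vector of $f^\circ$ has norm at most $30\|a^*\|\le C\sqrt{\beta N}$.

Condition on $W^0$. The class $\{\langle a',\Phi\rangle:\|a'\|\le C\sqrt{\beta N}\}$ is independent of the data and $O(\sqrt N)$-Lipschitz. By Lemma 5.3(b), it satisfies the hypothesis of Lemma C.1 with $E=O(\beta N)$. For small $\beta_0$, part (a) of that lemma applies with $\gamma=\tau-\tau'$. Since $y_jf\le0$ implies $y_jf^\circ\le1/4$, Case 2 follows. ∎

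## F Proofs of Theorem 4.4 and Corollary 4.5

**Proof of Theorem 4.4.** Heads of weight at most $V$ with all $\|w_l\|\le1$ are $2V$-Lipschitz. By Lemma 5.3(a), for $V\le N$ they satisfy the hypothesis of Lemma C.1 with $E=O(V)$.

Part 1 is Lemma C.1(b) with $\gamma=\tau'$. In part 2, existence follows from Lemma 5.1 with $\theta=0$, and generalization is Lemma C.1(a) with $\gamma=\tau-\tau'$.

For part 3, take $G'$ from Lemma B.2, and bumps with $\bar\tau=\tau$ and a constant $\Gamma\ge2+\sup_{\mathcal X}|G'|$. Let $g'$ be a head of weight $O(1)$ within $1/4$ of $G'$. With $\theta=0$ set
$$f=g'+\sum_{n=1}^N\tilde y_nb_n'.$$
This network has weight $O(N)$ and $\operatorname{marg}_\tau(f)\ge2-3/4$. With probability $1-o(1)$ over a fresh $X$, we have $|f-G'|\le3/4$ on $B(X,\tau)$. By Lemma B.2, $f$ is then correct at $X$ and wrong somewhere in $B(X,\tau')$, again with probability $1-o(1)$. ∎

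The next lemma shows that interpolation without robustness is much cheaper.

**Lemma F.1.** If $d^{k-1+\alpha}\le N\le d^{k-\alpha}$, then w.h.p. some network in $\mathcal F_{CNd^{-\alpha/4}}$ has $\operatorname{marg}_0\ge1$.

*Proof.* Split each $\xi\in\mathbb R^{d-r}$ into $k$ blocks $\xi^{(i)}$ of length $\lfloor(d-r)/k\rfloor$, discarding any remainder. Put $\chi(\xi)=\xi^{(1)}\otimes\dots\otimes\xi^{(k)}$. For cluster $j$ choose $m$ with $\sigma_{j,m}>0$, let $I_j$ be its set of flipped samples, and let $\mathsf T_j=\sum_{n\in I_j}\chi(\xi_{n,m})$. We claim that w.h.p., uniformly in $n'$,
$$\langle\mathsf T_j,\chi(\xi_{n',m})\rangle=k^{-k}\,\mathbf 1\{n'\in I_j\}+o(1).\tag{4}$$

W.h.p. all blocks have squared norm $1/k+o(1)$, which handles the term $n=n'$. W.h.p. all inner products between corresponding blocks of distinct samples are at most $(\log d)/\sqrt d$ in absolute value.

Now condition on everything except the first blocks of the $\xi_{n,m}$ with $n\ne n'$. The remaining sum in (4) is a centered Gaussian. When the conditioned blocks obey the bounds just stated, its variance is at most
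$$2Nd^{-k}\log^{2k}d\le2d^{-\alpha}\log^{2k}d.$$
A union bound proves (4). Summing (4) over $n'\in I_j$ gives $\|\mathsf T_j\|_F^2\le2N$.

Let $F_j=\langle\mathsf T_j,\chi(\nu_mx_m^\perp)\rangle$, a polynomial in $z$. At $X_{n'}$ it equals the left side of (4) times $(\nu_m\sigma_{j_{n'},m})^k$. This factor lies in $[0,1]$, and it is bounded below when $j_{n'}=j$. So, for a large constant $\Gamma$, the polynomial $G-\Gamma\sum_jy_jF_j$ has margin at least $2-o(1)$ at all the samples.

Fix the first $k-1$ indices of $\mathsf T_j$ in all possible ways. This writes $F_j$ as a combination of at most $d^{k-1}$ products of $k$ unit linear forms, with squared coefficients summing to $\|\mathsf T_j\|_F^2$. By Cauchy–Schwarz, the absolute coefficients sum to at most
$$\sqrt{2Nd^{k-1}}\le\sqrt2\,Nd^{-\alpha/2}.$$
Apply Lemma B.1 to each product, with $\delta=d^{-\alpha/(4k)}$ and $K$ so large that $N\delta^K\to0$. The total weight is $O(Nd^{-\alpha/4})$ and the total error is $o(1)$. Finally, approximate $G$ to within $1/4$ at weight $O(1)$, and take $\theta=0$. ∎

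**Proof of Corollary 4.5.** We use the standard passage from a weak penalty to a margin (Wei et al., 2019). Suppose some network of weight at most $V_0\in[1,N]$ has $\operatorname{marg}_t\ge1$. Put $u=\log(1/\lambda)$. Scaling that network by $u$ shows that the infimum of the objective is at most $e^{-u}+\lambda uV_0\le2\lambda uV_0$.

Hence $V(f_t)\le4uV_0$, and each sample has loss at most
$$4N\lambda uV_0\le4\lambda^{1/2}u\le\lambda^{1/4}/2.$$
It follows that $\operatorname{marg}_t(f_t)\ge u/4$. So $4f_t/u$ lies in $\mathcal F_{16V_0}$ and has $\operatorname{marg}_t\ge1$.

For $t=\tau$, take $V_0=C\beta N$. Part 2 of Theorem 4.4 applies when $16C\beta\le\min(c,1)$. For $t=0$, Lemma F.1 gives $V_0=O(Nd^{-\alpha/4})=o(\beta N)$, so part 1 applies. ∎

## G Proof of Theorem 4.6

**Part 1.** Suppose first that $t>\tau^+$, and choose $j,j'$ with $\Delta^+_{jj'}<2t$. On $\mathcal E$ each cluster contains both observed labels. So there are distinct samples from clusters $j$ and $j'$ with opposite observed labels. Their distance is $\Delta^+_{jj'}+o(1)<2t$. Their $t$-balls meet, so no function has $\operatorname{marg}_t>0$.

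Otherwise $t>\tau^-$. Choose $j,j'$ with opposite labels and $\Delta^-_{jj'}<2t$. Couple $X\sim\mathcal D_j$ and $X'\sim\mathcal D_{j'}$ by using the same $\xi_m$. With probability $1-o(1)$ we have $\|X-X'\|<2t$. Their midpoint then lies in both $t$-balls, so every classifier makes a robust error on at least one of the two points. Hence $L^t_{\mathcal D}\ge\pi_{\min}-o(1)$.

**Part 2.** Fix a cluster $j$. Let $\bar X_c$ and $\bar X_f$ be the averages of its clean and flipped samples. Each averages $\Omega(\beta N)$ independent points with the same mean. So w.h.p. $\|\bar X_c-\bar X_f\|=O((\beta N)^{-1/2})$.

If $f$ is affine and $\operatorname{marg}_t(f)>0$, averaging shows that $y_jf>0$ on $B(\bar X_c,t)$ and $y_jf<0$ on $B(\bar X_f,t)$. These balls must be disjoint, so $t=O((\beta N)^{-1/2})$. ∎
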